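\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Db}{\overline{\mathbb D}}
\newcommand{\TT}{\mathbb T}
\newcommand{\T}{\mathsf T}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\cp}{\mathfrak c}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cn}[1]{\|#1\|_{\rm c}}

\title{\LARGE\bf Asymptotically Exact Margins for Data-Driven Linear\protect\\Feedback of Unstable Plants With Long Input Delays}
\author{Claude}
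\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A common quadratic Lyapunov function certifies only part of the robustness that a data record supports. We determine the remaining part for single-input, single-output discrete-time plants with a long input delay, over all strictly proper linear time-invariant controllers. For a known delay, a full-rank record, and a stabilizable fit with a pole outside the unit circle, we give a closed formula for the largest tolerable equation-error energy in excess of the fitting residual. With the fit and Gram matrix fixed, its relative error decays exponentially in the delay. This energy is asymptotically between two and four times its common-quadratic counterpart, and both constants are sharp. For an unknown constant delay in an interval of fixed length, the consistent models form a union of ellipsoids. We give a scalar test for this union that is necessary and sufficient up to a tolerance that vanishes as the smallest delay grows. This second result assumes uniformly well-conditioned data, a residual below a fixed fraction of the error bound, and fits in a compact set of unstable, stabilizable models without poles on the unit circle.
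\end{abstract}

\section{Introduction}
A long input delay leaves an unstable plant little room for model error. When the error comes from a noisy experiment, any conservatism in the stability certificate must be paid for with better data. It is therefore useful to know how much error the best linear controller can tolerate, whatever its memory and however its stability is proved.

Data informativity asks for one controller that stabilizes every model consistent with a record~\cite{vanWaarde2020}. Under noise, the standard tests impose a common quadratic Lyapunov function~\cite{Bisoffi2022}. Dinh et al.~\cite{Dinh2026} treat input-delay systems in this way. For a known delay $d$ and undelayed order $n$, their Theorem~1 gives a linear matrix inequality (LMI) of order $6n+2d$ and a margin that is exact within this certificate class. For an unknown delay, their Theorem~3 gives a sufficient LMI. We keep their models and data and remove the Lyapunov restriction.

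The closest result without that restriction is due to Rantzer and Megretski~\cite{RantzerMegretski1994}. It covers convex rank-one uncertainty, including one ellipsoid, and expresses the margin as an infinite-dimensional convex program, which can be approximated numerically~\cite{GhulchakRantzer2002}. Conformal mapping gives closed formulas for a single uncertain parameter~\cite{Tannenbaum1980,KhargonekarTannenbaum1985}, whereas frequency-dependent uncertainty sets lead to nonclassical interpolation problems~\cite{Ringh2020}. An unknown delay removes convexity and raises the difficulties of simultaneous stabilization~\cite{Blondel1994}. Recent work shows by examples that memory enlarges the sets stabilized by linear feedback~\cite{Zeng2026}. Nonlinear dynamic state feedback can stabilize any compact set of stabilizable systems~\cite{Shakouri2026}, so the limits found here concern linear time-invariant feedback only.

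There are two main results.
\begin{enumerate}
\item For a known delay and a fixed stabilizable, exponentially unstable fit, the margin of all linear history feedbacks is given by one singular value of order at most $n$, with a relative error exponentially small in $d$ (Theorem~\ref{thm:known}). The error budget left after fitting is asymptotically two to four times that of~\cite[Thm.~1]{Dinh2026}. Without poles on the unit circle, $2d+O(1)$ stored inputs achieve any fixed fraction of it for large $d$ (Corollary~\ref{cor:memory}).
\item For an unknown delay, the same singular value, weighted by the capacities of planar value sets, decides stabilizability up to a vanishing tolerance (Theorem~\ref{thm:unknown}). The family may be nonconvex or disconnected. It must satisfy a shape condition, and its reference model must be unstable, stabilizable, and free of poles on the unit circle.
\end{enumerate}
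Both results are asymptotic, and we give no numerical threshold for the delay. Three ideas come from complex analysis: the Joukowski map behind Lundin's formula for the real ball~\cite{Lundin1985}, the continuity of covering maps~\cite{Hejhal1974}, and Poletsky's use of high powers to glue analytic discs~\cite{Poletsky1993}. Here the delay itself supplies the high power.

Throughout, $\D$ is the open unit disc and $\TT$ its boundary. The algebra $\A$ consists of functions holomorphic in $\D$ and continuous on $\Db$, with real Taylor coefficients and norm $\|\cdot\|_\infty$. The transpose $\T$ never conjugates. The letter $C$ denotes positive constants independent of $d$.

\section{Models, data, and feedback with free memory}
Let $\lambda$ denote both the backward shift and a complex variable. A plant of undelayed order $n$, with a constant delay in $\{d,\ldots,d+\Delta\}$, obeys
\begin{equation}\label{eq:plant}
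 \begin{gathered}
 a_\vartheta(\lambda)y=\lambda^d b_\vartheta(\lambda)u,\\
 a_\vartheta=1+\sum_{i=1}^n\alpha_i\lambda^i,\qquad
 b_\vartheta=\sum_{i=1}^{n+\Delta}\beta_i\lambda^i,
 \end{gathered}
\end{equation}
where $\vartheta=\col(\alpha,\beta)\in\R^{2n+\Delta}$. Delay $d+j$ corresponds to the subspace $\mathcal V_j$ in which $\beta_i=0$ unless $j<i\le j+n$. A known delay is the case $\Delta=0$. We write $\ell=d+1$.

\subsection{What the record leaves undecided}
Equation~\eqref{eq:plant} reads $y(k)=\vartheta^\T\varphi(k)$, where $\varphi(k)$ stacks $-y(k-i)$ for $i\le n$ and $u(k-d-i)$ for $i\le n+\Delta$. Collect the recorded $y(k)$ in a row $Y$ and the $\varphi(k)$ in a matrix $\Phi$. As in~\cite{Dinh2026}, a bound $\gamma$ on the equation-error energy leaves the models
\begin{equation}\label{eq:set}
 \Sigma(\gamma)=\bigcup_{j=0}^{\Delta}
 \{\vartheta\in\mathcal V_j:\|Y-\vartheta^\T\Phi\|_2^2\le\gamma\}.
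\end{equation}
If $\Delta=0$ and $H=\Phi\Phi^\T\succ0$, let $\theta$ be the least-squares fit and $e_{\rm LS}^2$ its residual energy. For $\rho=\gamma-e_{\rm LS}^2\ge0$, the set~\eqref{eq:set} is then the ellipsoid
\begin{equation}\label{eq:ellipsoid}
 \mathcal E(\rho)=\{\theta+\sqrt\rho\,H^{-1/2}\delta:
 \delta\in\R^{2n},\ \|\delta\|_2\le1\}.
\end{equation}

\subsection{A controller is a pair of analytic functions}
Let $\zeta(k)$ store $y(k-1),\ldots,y(k-n_y)$ and $u(k-1),\ldots,u(k-n_u)$, with $n_y\ge n$ and $n_u\ge n+d+\Delta$. Then $\zeta(k+1)=A(\vartheta)\zeta(k)+Bu(k)$, with $A$ affine in $\vartheta$. A set $\Sigma$ is \emph{linearly stabilizable} if, for some memory $(n_y,n_u)$, one gain $K$ makes $A(\vartheta)+BK$ Schur for all $\vartheta\in\Sigma$. The \emph{quadratic certificate} of~\cite{Dinh2026} also requires one $Q\succ0$ with
\begin{equation}\label{eq:quadratic}
 \begin{bmatrix}Q&(A(\vartheta)+BK)Q\\ Q(A(\vartheta)+BK)^\T&Q\end{bmatrix}\succ0
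\end{equation}
for all $\vartheta\in\Sigma$.

The laws $u=K\zeta$ are exactly the laws $X(\lambda)u=-\lambda G(\lambda)y$ with real polynomials $X,G$ and $X(0)=1$. They therefore realize every strictly proper rational controller. More generally, call $(X,G)\in\A^2$ a \emph{pair} and put
\begin{equation}\label{eq:chi}
 \chi_\vartheta=a_\vartheta X+\lambda^\ell b_\vartheta G.
\end{equation}

\begin{lemma}\label{lem:pair}
A compact set $\Sigma$ is linearly stabilizable if and only if some pair makes $\chi_\vartheta$ zero-free on $\Db$ for all $\vartheta\in\Sigma$. For a given $\theta\in\Sigma$, one may also require $\chi_\theta=1$.
\end{lemma}
\begin{proof}
A nonzero closed-loop eigenvalue $1/\lambda$ corresponds to a nonzero solution $\lambda^{-k}(y_0,u_0)$ of the plant and controller equations. Their determinant is $\chi_\vartheta(\lambda)$, so Schur stability means that this polynomial is zero-free on $\Db$. For a general pair, $|\chi_\vartheta|$ has a positive minimum on $\Sigma\times\Db$. Approximate $X,G$ uniformly by real polynomials and divide by $X(0)=\chi_\vartheta(0)\ne0$. For the last claim, divide the pair by $\chi_\theta$.
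\end{proof}

\subsection{One singular value measures the cost of delay}
Fix a reference model $\theta$ and write $a=a_\theta$, $b=b_\theta$. Our standing condition is:
\begin{itemize}
\item[(A)] $a$ has a zero in $\D$, and $a,b$ have no common zero in $\Db$.
\end{itemize}
Thus $\theta$ is exponentially unstable and stabilizable. Let $\mu>1$ be its largest pole modulus, so that a zero $\lambda_1$ of $a$ nearest the origin has $|\lambda_1|=1/\mu$. Let $a$ have $\nu$ zeros in $\D$ and $\nu_0$ on $\TT$, counted with multiplicity. Factor $a=a_+a_-$, where $a_+$ is monic and carries the zeros in $\D$.

Surround the distinct zeros of $a_+$ by disjoint closed discs that lie in $\mu^{-3/2}<|\lambda|<1$ and contain no zero of $b$. Let $\mathcal C$ be the union of their boundaries. For $f$ holomorphic near these discs, let $\I[f]$ be its Hermite interpolant of degree below $\nu$ at the zeros of $a_+$. Cauchy's formula gives
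\begin{equation}\label{eq:hermite}
 \|\I[f]\|_\infty\le C\max_{\mathcal C}|f|.
\end{equation}

A \emph{weight} is a function $w(\lambda)=w(\bar\lambda)$ on $\TT$ such that $\tilde w=|a_-|w$ extends to a positive continuous function. Its outer function is
\[
 O_w(\lambda)=\exp\int_{-\pi}^{\pi}
 \frac{e^{\ii\omega}+\lambda}{e^{\ii\omega}-\lambda}
 \log w(e^{\ii\omega})\,\frac{d\omega}{2\pi}.
\]
Take a real controllable pair $(A_+,B_+)$ with one input and characteristic polynomial $a_+$, and solve $P=A_+PA_+^\T+B_+B_+^\T$. Define
\begin{equation}\label{eq:N}
 \N_d(w)=\big\|P^{-1/2}O_w(A_+)A_+^{-\ell}\,b(A_+)^{-1}P^{1/2}\big\|_2 .
\end{equation}
The matrix has order $\nu\le n$, and only its power depends on $d$. A norm dominates each eigenvalue, so
\begin{equation}\label{eq:growth}
 \N_d(w)\ge\mu^{\ell}\,|O_w(\lambda_1)/b(\lambda_1)|,
\end{equation}
with equality when $\nu=1$.

\begin{lemma}\label{lem:pick}
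Under (A), $\N_d(w)$ is the infimum of $\max_\TT\tilde w|g|$ over $g\in\A$ with $\I[g]=\I[\lambda^{-\ell}(a_-b)^{-1}]$. For each $\epsilon>0$, a polynomial $g$ whose degree is bounded independently of $d$ achieves at most $(1+\epsilon)\N_d(w)$.
\end{lemma}
\begin{proof}
Sarason's theorem~\cite{Sarason1967} states that the least $H^\infty$ norm of a function with the same interpolant as $f$ is attained and equals $\|f(S)\|$, where $S$ is the shift compressed to $H^2\ominus a_+H^2$. The map $f\mapsto P^{-1/2}f(A_+)B_+$ is a coisometry on $H^2$ with kernel $a_+H^2$. It identifies $S$ with $P^{-1/2}A_+P^{1/2}$. Since $a_-O_w$ is outer with modulus $\tilde w$, the substitution $f=a_-O_wg$ shows that $N=\N_d(w)$ is the minimum over $g\in H^\infty$. Averaging with $\overline{g(\bar\lambda)}$ gives a minimizer with real coefficients.

With $P_t$ the Poisson kernel, this minimizer satisfies
\begin{equation}\label{eq:poisson}
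 |g(t\lambda)|\le N\,(P_t*\tilde w^{-1})(\lambda),\quad\lambda\in\TT,
\end{equation}
and $P_t*\tilde w^{-1}\to\tilde w^{-1}$ uniformly as $t\uparrow1$. Let $\hat g$ be the Taylor polynomial of degree $m$ of $g(t\,\cdot)$. Then $\hat g+\I[g-\hat g]$ has the required interpolant. Since $\|g\|_\infty\le CN$, Cauchy's estimates and~\eqref{eq:hermite} bound its distance from $g(t\,\cdot)$ by $CN\big(1-t+t^m/(1-t)\big)$. Choose $t$ and then $m$.
\end{proof}

\section{Known delay: the margin of all linear controllers}
Let $\Delta=0$, and fix $\theta$ and $H\succ0$. Define $\mathcal R_d$ as the supremum of $\rho$ for which $\mathcal E(\rho)$ is linearly stabilizable, and $\mathcal Q_d$ as the supremum for which it admits~\eqref{eq:quadratic}. The margin of~\cite[Thm.~1]{Dinh2026} is $e_{\rm LS}^2+\mathcal Q_d$. We seek the unrestricted margin $e_{\rm LS}^2+\mathcal R_d$.

Put $\Lambda=\col(\lambda,\ldots,\lambda^n)$ and associate with each pair the vector
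\begin{equation}\label{eq:z}
 z=H^{-1/2}\col(\Lambda X,\ \lambda^\ell\Lambda G).
\end{equation}
On $\mathcal E(r^2)$ we then have $\chi_\vartheta=\chi_\theta+r\delta^\T z$. For $x\in\C^{2n}$, let $\sigma_1\ge\sigma_2$ be the singular values of $[\operatorname{Re}x\ \ \operatorname{Im}x]$ and set $\cn x=(\sigma_1+\sigma_2)/2$. This is a complex norm, half the Lie norm. From $\|x\|_2^2=\sigma_1^2+\sigma_2^2$ and $|x^\T x|=\sigma_1^2-\sigma_2^2$,
\begin{equation}\label{eq:norm}
 \begin{gathered}
 4\cn x^2=\|x\|_2^2+\sqrt{\|x\|_2^4-|x^\T x|^2},\\
 2\cn x^2\le\|x\|_2^2\le4\cn x^2 .
 \end{gathered}
\end{equation}

\begin{lemma}\label{lem:jouk}
Let $\delta$ range over the closed real unit ball.

(a) If $\cn x<1$, then $1+x^\T x/4+\delta^\T x\ne0$ for all $\delta$.

(b) If $1+\delta^\T x\ne0$ for all $\delta$, then $x^\T x\notin[1,\infty)$. With the principal root, $s=2/(1+\sqrt{1-x^\T x})$ satisfies $\cn{sx}<1$ and $s=1+s^2x^\T x/4$.
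\end{lemma}
\begin{proof}
Write $x=e^{\ii\omega}(\sigma_1u_1+\ii\sigma_2u_2)$ with real orthonormal $u_1,u_2$. The set $E=\{\delta^\T x\}=-E$ is a filled, possibly degenerate ellipse with semiaxes $\sigma_1,\sigma_2$, rotated by $\omega$. Put $q=x^\T x/4$, so $|q|\le\cn x^2$. The Joukowski map $t\mapsto t+q/t$ sends $t=\cn x e^{\ii(\omega+\tau)}$ to $e^{\ii\omega}(\sigma_1\cos\tau+\ii\sigma_2\sin\tau)$. It maps $\{|t|>\cn x\}$ bijectively onto $\C\setminus E$. Taking $t=1$ proves (a).

In (b), $1\notin E$, so $t+q/t=1$ has a root with $|t|>\cn x$. The other root $q/t$ has smaller modulus. The roots are $(1\pm\sqrt{1-x^\T x})/2$, so the square root is not purely imaginary and $t=1/s$. Thus $\cn{sx}<1$. Dividing $t+q/t=1$ by $t$ gives the identity.
\end{proof}

\begin{proposition}\label{prop:exact}
Let $\theta$, $H\succ0$, $d\ge0$, and $r>0$ be arbitrary. At any admissible memory, $\mathcal E(r^2)$ admits~\eqref{eq:quadratic} if and only if some pair satisfies
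\begin{equation}\label{eq:exactQ}
 \chi_\theta=1,\qquad r\max_\TT\|z\|_2<1.
\end{equation}
It is linearly stabilizable if and only if some pair satisfies
\begin{equation}\label{eq:exactR}
 \chi_\theta=1+\frac{r^2}4z^\T z,\qquad r\max_\TT\cn z<1.
\end{equation}
\end{proposition}
\begin{proof}
For one full real uncertainty block of norm at most one, quadratic stability is equivalent to nominal stability and an $H_\infty$ norm below one for the transfer function seen by that block~\cite{PackardDoyle1990}. Here it is the map from the equation error to $rH^{-1/2}\varphi$, namely $-rz/\chi_\theta$. Dividing the pair by $\chi_\theta$ gives~\eqref{eq:exactQ}. Conversely, polynomial approximation of~\eqref{eq:exactQ} gives a certificate $(Q,K)$ at some long memory. Let $S$ truncate that history to the prescribed one. Since $SA_{\rm long}(\vartheta)=A(\vartheta)S$ and $SB_{\rm long}=B$, congruence of~\eqref{eq:quadratic} by $\diag(S,S)$ gives a certificate with matrix $SQS^\T$ and gain $KQS^\T(SQS^\T)^{-1}$.

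If~\eqref{eq:exactR} holds, the maximum principle gives $r\cn z<1$ on $\Db$. Lemmas~\ref{lem:jouk}(a) and~\ref{lem:pair} give stabilizability. Conversely, take a stabilizing pair with $\chi_\theta=1$ and apply Lemma~\ref{lem:jouk}(b) to $x=rz(\lambda)$ throughout $\Db$. The resulting $s$ belongs to $\A$, and $(sX,sG)$ satisfies~\eqref{eq:exactR}.
\end{proof}

In particular, extra memory does not improve the quadratic margin, as also observed in~\cite[Rem.~3]{Zeng2026}. Condition~\eqref{eq:exactR} characterizes the same property as~\cite{RantzerMegretski1994}. Its advantage is that it differs from~\eqref{eq:exactQ} only by a smaller norm and a quadratic term. A long delay makes that term cheap to produce.

\begin{theorem}\label{thm:known}
Let $\theta$ satisfy (A), let $H\succ0$, and put
\[
 h=H^{-1/2}\col(-\Lambda b/a,\ \Lambda).
\]
There is a constant $C$, depending only on $\theta$ and $H$, such that for every $d\ge0$,
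\begin{align}
 \big|\mathcal R_d^{-1/2}-\N_d(\cn h)\big|&\le C(d+1)^{\nu_0},\label{eq:mainR}\\
 \big|\mathcal Q_d^{-1/2}-\N_d(\|h\|_2)\big|&\le C(d+1)^{\nu_0}.\label{eq:mainQ}
\end{align}
Consequently, as $d\to\infty$, for some $\epsilon_d=O(d^{\nu_0}\mu^{-d})$,
\begin{equation}\label{eq:ratio}
 \begin{gathered}
 \big|\mathcal R_d\,\N_d(\cn h)^2-1\big|\le\epsilon_d,\\
 2-\epsilon_d\le\mathcal R_d/\mathcal Q_d\le4+\epsilon_d .
 \end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Parametrizing the pairs.} By (A), there are fixed $x_0,g_0\in\A$ with $a_-x_0+bg_0=1$. Let $E=\prod_j(1-(\lambda/\xi_j)^\ell)$, where $\xi_j$ runs over the $\nu_0$ zeros of $a$ on $\TT$. Then
\[
 X_0=E/a_-+(1-E)x_0,\qquad G_0=\lambda^{-\ell}(1-E)g_0
\]
belong to $\A$ and satisfy $a_-X_0+\lambda^\ell bG_0=1$. Summing geometric series gives $\|X_0\|_\infty\le C\ell^{\nu_0}$, while $\|G_0\|_\infty\le C$. The identity then gives $|X_0|\le C$ on $\mathcal C$.

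For a pair with $\chi_\theta=\psi$, set $g=X_0G-G_0a_+X$. Solving for $X,G$ yields
\begin{equation}\label{eq:param}
 a_+X=\psi X_0-\lambda^\ell bg,\qquad G=\psi G_0+a_-g.
\end{equation}
Conversely, $\psi,g\in\A$ define such a pair exactly when
\[
 \I[g]=p[\psi]:=\I[\psi X_0\lambda^{-\ell}b^{-1}].
\]
With $\tilde h=a_-h$ and $h_0=H^{-1/2}\col(\Lambda X_0/a_+,\lambda^\ell\Lambda G_0)$,
\begin{equation}\label{eq:split}
 z=\psi h_0+\lambda^\ell g\tilde h .
\end{equation}
The function $\tilde h$ is independent of $d$, continuous on $\TT\cup\mathcal C$, and nonzero on $\TT$ by (A). In particular, $\cn h$ and $\|h\|_2$ are weights. Also $\|h_0\|_2\le C\ell^{\nu_0}$ on $\TT$ and $\|h_0\|_2\le C$ on $\mathcal C$.

\emph{The problem without the quadratic term.} Let $J$ be the infimum of $\max_\TT\cn z$ over pairs with $\chi_\theta=1$. We have
\[
 p[1]=\I[\lambda^{-\ell}(a_-b)^{-1}]-\I[G_0/a_-],
\]
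and the last polynomial is bounded by~\eqref{eq:hermite}. Shifting $g$ by this polynomial and using~\eqref{eq:split} and Lemma~\ref{lem:pick} gives
\begin{equation}\label{eq:J}
 |J-\N_d(\cn h)|\le C\ell^{\nu_0}.
\end{equation}
The same argument with $\|\cdot\|_2$, together with~\eqref{eq:exactQ}, proves~\eqref{eq:mainQ}. By~\eqref{eq:growth}, $J\ge\mu^d/C$ for large $d$.

\emph{The cost of the quadratic term.} Equip $\A$ with the complete norm
\[
 \|q\|_*=\max\Big\{\|q\|_\infty,\ \max_{\mathcal C}|\lambda^{-\ell}q|\Big\}.
\]
By~\eqref{eq:hermite}, $\|p[q]\|_\infty\le C\|q\|_*$. Call the pair given by $\psi=q$, $g=p[q]$ the \emph{correction for $q$}, and denote its vector~\eqref{eq:z} by $z[q]$. It is linear in $q$. By~\eqref{eq:split}, for some $\kappa=C\ell^{\nu_0}$,
\begin{equation}\label{eq:corr}
 \begin{aligned}
 \cn{z[q]}&\le\kappa\|q\|_*&&\text{on }\TT,\\
 \cn{z[q]}&\le C|\lambda|^\ell\|q\|_*&&\text{on }\mathcal C.
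 \end{aligned}
\end{equation}
Take $d$ so large that $J>2\kappa$, and let $0<r\le2/J$. We claim that, for large $d$, every pair with $\|\chi_\theta\|_\infty\le2$ and $r\max_\TT\cn z\le1$ satisfies
\begin{equation}\label{eq:key}
 \|r^2z^\T z/4\|_*\le1.
\end{equation}
The bound on $\TT$ follows from~\eqref{eq:norm}. On $\TT$, equation~\eqref{eq:split} gives $r\|g\|_\infty\le C(1+r\ell^{\nu_0})\le C$. On $\mathcal C$ it therefore gives $r\|z\|_2\le C(r+|\lambda|^\ell)$, whence
\[
 |\lambda^{-\ell}r^2z^\T z|\le C\big(r^2|\lambda|^{-\ell}+|\lambda|^\ell\big).
\]
This tends to zero because $r\le C\mu^{-d}$ and $\mathcal C$ is a compact subset of $\mu^{-3/2}<|\lambda|<1$. The claim follows.

\emph{Upper bound on $\mathcal R_d$.} Suppose that~\eqref{eq:exactR} holds for $r=1/(J-\kappa)$, and put $q=r^2z^\T z/4$. Then $\|\chi_\theta\|_\infty\le2$, so $\|q\|_*\le1$. Subtracting the correction for $q$ gives a pair with $\chi_\theta=1$ and $\max_\TT\cn z<1/r+\kappa=J$. This contradicts the definition of $J$. Hence $\mathcal R_d^{-1/2}\ge J-\kappa$.

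\emph{Lower bound on $\mathcal R_d$.} Let $r=1/(J+2\kappa)$. Choose a pair with $\chi_\theta=1$ whose vector $\hat z$ satisfies $\max_\TT\cn{\hat z}<J+\kappa$. For $\|q\|_*\le1$, add the correction for $q$. The new pair has $\chi_\theta=1+q$ and vector $z_q=\hat z+z[q]$, with $r\cn{z_q}<1$ on $\Db$. By~\eqref{eq:key}, the map
\[
 \mathcal F(q)=r^2z_q^\T z_q/4
\]
preserves the closed unit ball of $\|\cdot\|_*$. Moreover,
\[
 \mathcal F(q)-\mathcal F(q')=\tfrac14r^2(z_q+z_{q'})^\T z[q-q'].
\]
By~\eqref{eq:corr}, its Lipschitz constant is at most $Cr\ell^{\nu_0}$, which is below one for large $d$. Its fixed point gives a pair satisfying~\eqref{eq:exactR}. Hence $\mathcal R_d^{-1/2}\le J+2\kappa$.

With~\eqref{eq:J}, this proves~\eqref{eq:mainR} for large $d$. Since $\mathcal R_d\ge\mathcal Q_d>0$, enlarging $C$ covers the remaining delays. Finally,~\eqref{eq:norm} and Lemma~\ref{lem:pick} place $\N_d(\|h\|_2)/\N_d(\cn h)$ in $[\sqrt2,2]$, and~\eqref{eq:growth} gives~\eqref{eq:ratio}.
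\end{proof}

Thus, for long delays, a quadratic certificate discards between one half and three quarters of the budget left after fitting. Equivalently, at the same fit and the same $\rho$, an unrestricted design needs a Gram matrix only one quarter to one half as large. Section~\ref{sec:sharp} shows that neither constant can be improved. The gain requires more memory, but roughly doubling the input register is enough.

\begin{corollary}\label{cor:memory}
In Theorem~\ref{thm:known}, suppose $\nu_0=0$ and let $0<\epsilon<1$. There is an integer $m$, independent of $d$, such that for all large $d$ one gain with memory $(m,2d+m)$ stabilizes $\mathcal E((1-\epsilon)\mathcal R_d)$.
\end{corollary}
\begin{proof}
Here $X_0=1/a_-$ and $G_0=0$. Put $r^2=(1-\epsilon)\mathcal R_d$. By~\eqref{eq:ratio} and Lemma~\ref{lem:pick}, there are a fixed $\sigma>0$ and polynomials $g$ of bounded degree with $\I[g]=p[1]$ and $r|g|\cn{\tilde h}\le1-2\sigma$ on $\TT$. Choose a real Laurent polynomial $L$ within $\epsilon_1$ of $\tilde h^\T\tilde h/4$ on $\TT$, and set $q=\lambda^{2\ell}r^2g^2L$. For large $d$ this is a polynomial with $\|q\|_*$ bounded.

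The pair given by $\psi=1+q$ and $g+p[q]$ has $rz=r\lambda^\ell g\tilde h+o(1)$ on $\TT$. Thus $r\cn z\le1-\sigma$ and $|q-r^2z^\T z/4|\le C\epsilon_1+o(1)$ on $\TT$, and hence on $\Db$, with $C$ independent of $\epsilon_1$. By Lemma~\ref{lem:jouk}(a) and compactness, $|1+x^\T x/4+\delta^\T x|$ has a positive minimum over $\cn x\le1-\sigma$, $\|\delta\|_2\le1$. A small fixed $\epsilon_1$ therefore makes every $\chi_\vartheta$ zero-free. By~\eqref{eq:param}, $a_-X$ and $a_-G$ are polynomials of degrees $2d+O(1)$ and $O(1)$. They also stabilize, since $a_-$ is zero-free on $\Db$.
\end{proof}

\section{Unknown delay: a capacity test for the whole union}
Now fix $\Delta\ge0$ and let the smallest delay $d$ grow. The union~\eqref{eq:set} need not be convex or connected.

\subsection{Which families can survive a long delay}
The second example of~\cite{Dinh2026} stabilizes three distinct unstable models with one gain. The avoidance viewpoint of~\cite{Blondel1994} shows that this cannot persist under a long common delay.

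\begin{proposition}\label{prop:three}
Fix three models with pairwise distinct ratios $b_i/a_i$, and suppose $a_1$ has a zero in $\D$. For all large $d$, they are not linearly stabilizable together.
\end{proposition}
\begin{proof}
Otherwise take stabilizing pairs along $d\to\infty$, with $\chi_1=1$, and put $F=\lambda^\ell G$. For $i=2,3$ we have $a_1\chi_i=a_i+m_iF$, where $m_i=a_1b_i-a_ib_1\not\equiv0$. Also $a_2m_3-a_3m_2=a_1(a_2b_3-a_3b_2)\not\equiv0$. Outside a finite subset of $\D$, each $F$ thus avoids two fixed, nowhere equal holomorphic functions $-a_i/m_i$. Choose a circle centered at zero that misses this finite set and encloses a zero of $a_1$. By Montel's theorem, a subsequence of the $F$ is bounded on the circle or tends uniformly to infinity there.

In the first case, the zero of order $\ell$ forces $F\to0$ inside the circle. But $b_1F=1$ at the zero of $a_1$. In the second case, the zero-free function $\chi_2$ tends to infinity on the circle. Since $\chi_2(0)=1$, this contradicts the minimum principle.
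\end{proof}

A stabilizable family containing an unstable model must therefore change with $d$, and we need a test that is uniform over its shape and size. Call a compact set $\Sigma$ \emph{$M$-regular at $\theta$} if $\diam\Sigma>0$ and $\Sigma$ contains the segment obtained from $\theta$ by increasing one numerator coefficient $\beta_i$ by up to $\diam\Sigma/M$.

This condition can be read from the record. Suppose $\Phi$ has full row rank, and let $\theta$ be the fit for one candidate delay, with residual $e_{\rm LS}^2<\gamma$. Any two models in~\eqref{eq:set} satisfy $\|(\vartheta-\vartheta')^\T\Phi\|_2\le2\sqrt\gamma$. The ellipsoid around $\theta$ contains numerator segments of length $\sqrt{\gamma-e_{\rm LS}^2}/\sigma_{\max}(\Phi)$. Hence $\Sigma(\gamma)$ is regular at $\theta$ with
\begin{equation}\label{eq:M}
 M=2\,\frac{\sigma_{\max}(\Phi)}{\sigma_{\min}(\Phi)}
 \sqrt{\frac{\gamma}{\gamma-e_{\rm LS}^2}} .
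\end{equation}

\subsection{The size of a planar value set}
Let $V\subset\C$ be compact and contain a segment $[0,v_0]$ with $v_0\ne0$. Let $\Omega_V$ be the component containing zero of the open set
\[
 \{f\in\C:1+vf\ne0\text{ for all }v\in V\}.
\]
Let $\phi_V:\D\to\Omega_V$ be the universal covering map with $\phi_V(0)=0$ and $\phi_V'(0)>0$. Define the \emph{capacity} $\cp(V)=1/\phi_V'(0)$. It is positively homogeneous. For connected $V$, the function $-1/\phi_V$ maps $\D$ conformally onto the exterior of $V$, so $\cp$ is the logarithmic capacity~\cite[Sec.~5.2]{Ransford1995}. In particular, the ellipse $\{\delta^\T x\}$ has capacity $\cn x$.

Call a holomorphic $\phi:\D\to\C$ \emph{safe} for $V$ if $\phi(0)=0$ and $1+v\phi$ is zero-free for all $v\in V$. Such a map lifts through $\phi_V$. Schwarz's lemma gives $|\phi'(0)|\le\phi_V'(0)$, and $\phi'(0)=\phi_V'(0)$ only for $\phi=\phi_V$. Also $v_0\phi$ omits $(-\infty,-1]$, so it is subordinate to $4t/(1-t)^2$. If $\phi$ vanishes to order at least $j$ at zero, this gives
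\begin{equation}\label{eq:koebe}
 |\phi(t)|\le\frac{4|t|^j}{|v_0|\,(1-|t|^j)^2}.
\end{equation}
The next fact is a case of the continuity studied in~\cite{Hejhal1974}.

\begin{lemma}\label{lem:cont}
Let $V_k\to V$ in Hausdorff distance, where each $V_k$ contains a segment $[0,v_k]$ with $|v_k|\ge1/M$. Then $\phi_{V_k}\to\phi_V$ locally uniformly, and $\cp(V_k)\to\cp(V)$.
\end{lemma}
\begin{proof}
The family is normal by~\eqref{eq:koebe}. Any subsequential limit $\phi$ is safe for $V$ by Hurwitz's theorem. For $0<t<1$, compactness makes $\phi_V(t\,\cdot)$ safe for $V_k$ when $k$ is large. Thus $\phi'(0)\ge t\phi_V'(0)$ for all such $t$, which forces $\phi=\phi_V$.
\end{proof}

\subsection{One test for all retained candidates}
Let $\theta\in\Sigma$ satisfy (A) with $\nu_0=0$. For a perturbation $\eta$, write $\eta_a=a_{\theta+\eta}-a$ and $\eta_b=b_{\theta+\eta}-b$, and define
\begin{equation}\label{eq:V}
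 v_\eta=\eta_b-\eta_a\frac ba,\qquad
 V(\lambda)=\{v_\eta(\lambda):\theta+\eta\in\Sigma\}.
\end{equation}
For~\eqref{eq:set}, this is a union of at most $\Delta+1$ ellipses. If $\Sigma$ is regular at $\theta$, then $V(\lambda)$ contains $[0,\lambda^i\diam\Sigma/M]$. Also $V(\bar\lambda)$ is the conjugate of $V(\lambda)$. Lemma~\ref{lem:cont} shows that $\cp(V(\cdot))$ is a weight, so we may set
\begin{equation}\label{eq:Pi}
 \Pi=\N_d\big(\cp(V(\cdot))\big).
\end{equation}

\begin{theorem}\label{thm:unknown}
Fix $n$, $\Delta$, $M\ge1$, and a compact set $\Theta$ of models that satisfy (A) and have no pole on the unit circle. For each $0<\epsilon<1$ there is $d_0$ such that the following holds for every $d\ge d_0$ and every compact $\Sigma\subset\R^{2n+\Delta}$ that is $M$-regular at some $\theta\in\Theta$.

(a) If $\Pi\le1-\epsilon$, then $\Sigma$ is linearly stabilizable.

(b) If $\Pi\ge1+\epsilon$, then $\Sigma$ is not linearly stabilizable.
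\end{theorem}
\begin{proof}
Suppose that one of the assertions fails along $d_k\to\infty$, for sets $\Sigma_k$ and models $\theta_k$ with test values $\Pi_k$. Write $\ell=d_k+1$, $r_k=\diam\Sigma_k$, and $\mathcal K_k=(\Sigma_k-\theta_k)/r_k$. Along a subsequence, $\theta_k\to\theta\in\Theta$, $\mathcal K_k\to\mathcal K$ in Hausdorff distance, and the index $i$ of the segment is constant. By Rouch\'e's theorem, the contour for $\theta$ serves all $\theta_k$ with large $k$, and~\eqref{eq:hermite} holds uniformly. Below, $a$, $b$, $\I$, and $v_\eta$ refer to $\theta_k$.

Let $U_k$ and $U$ be the value sets~\eqref{eq:V} of $\mathcal K_k$ at $\theta_k$ and of $\mathcal K$ at $\theta$. On a fixed annulus $t_0\le|\lambda|\le1$, the function $1/a$ is uniformly bounded, $U$ is continuous, and $U_k\to U$ uniformly. By Lemma~\ref{lem:cont}, $\cp(U_k)$ converges uniformly on $\TT$ to the positive continuous function $c=\cp(U)$.

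Call $G\in\A$ \emph{interpolating} if $\I[G]=\I[\lambda^{-\ell}b^{-1}]$. These are exactly the second components of pairs with $\chi_{\theta_k}=1$. Lemma~\ref{lem:pick}, with $G=a_-g$, gives
\begin{equation}\label{eq:Pik}
 \Pi_k=(1+o(1))\inf_{G\text{ interpolating}}\ \max_\TT c\,|r_kG|.
\end{equation}
For such a pair, put $F=r_k\lambda^\ell G$. Then
\begin{equation}\label{eq:chiF}
 \chi_{\theta_k+r_k\eta}=1+r_k\eta_a/a+v_\eta F,\qquad\eta\in\mathcal K_k .
\end{equation}

\emph{Assertion (a).} Let $\Pi_k\le1-\epsilon$. Choose interpolating $G_k$ with $c|r_kG_k|\le1-\epsilon/2$ on $\TT$. Evaluation at a zero of $a_+$, where $\lambda^\ell bG_k=1$, shows that $r_k\to0$. On the compact set
\[
 \mathcal S=\{(\lambda,f):\lambda\in\TT,\ c(\lambda)|f|\le1-\epsilon/4\},
\]
consider
\[
 \Psi_0(\lambda,f)=\phi_{U(\lambda)}\big(c(\lambda)f\big)
 =f+\sum_{j\ge2}\psi_j(\lambda)f^j .
\]
By Lemma~\ref{lem:cont}, $\Psi_0$ and each $\psi_j$ are continuous. Hence $|1+v\Psi_0|\ge4\sigma$ on $\mathcal S$, for some $\sigma>0$ and all $v\in U(\lambda)$. The series converges uniformly by~\eqref{eq:koebe}. Uniqueness of the covering map gives $\psi_j(\bar\lambda)=\overline{\psi_j(\lambda)}$. Truncation and Fej\'er approximation therefore give real Laurent polynomials $L_j$, with exponents in $[-m,m]$, for which
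\[
 \Psi(\lambda,f)=f+\sum_{j=2}^mL_j(\lambda)f^j
\]
satisfies the same bound with $3\sigma$. This function does not depend on $k$.

By the Poisson estimate~\eqref{eq:poisson}, there is a fixed $t_1\in(t_0,1)$ such that $(\lambda/|\lambda|,\,r_k\lambda^\ell G_k(\lambda))\in\mathcal S$ for $t_1\le|\lambda|\le1$. After increasing $t_1$, uniform continuity gives, for large $k$,
\begin{equation}\label{eq:annulus}
 |1+v\Psi(\lambda,r_k\lambda^\ell G_k)|\ge2\sigma
\end{equation}
on this annulus, for all $v\in U_k(\lambda)$.

The delay cancels the negative powers in the $L_j$. For $\ell\ge m$,
\[
 D_k=\sum_{j=2}^mL_j\lambda^{(j-1)\ell}(r_kG_k)^j
\]
belongs to $\A$, and $|D_k|\le C|\lambda|^{\ell-m}$. Thus $\|\I[D_k]\|_\infty\to0$ by~\eqref{eq:hermite}. The function $G=G_k+(D_k-\I[D_k])/r_k$ is interpolating, and
\[
 F=\Psi(\lambda,r_k\lambda^\ell G_k)-\lambda^\ell\I[D_k].
\]
By~\eqref{eq:chiF} and~\eqref{eq:annulus}, $|\chi_\vartheta|\ge\sigma$ on the annulus for all $\vartheta\in\Sigma_k$ and large $k$. On its inner circle, $|\chi_\vartheta-1|\le C(r_k+t_1^\ell)\to0$. The maximum principle extends this last bound to $|\lambda|\le t_1$. By Lemma~\ref{lem:pair}, $\Sigma_k$ is linearly stabilizable, a contradiction.

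\emph{Assertion (b).} Let $\Pi_k\ge1+\epsilon$, and let $G_k,F_k$ come from stabilizing pairs with $\chi_{\theta_k}=1$. By regularity and~\eqref{eq:chiF}, $\lambda^iF_k$ is safe for $[0,1/M]$. Then~\eqref{eq:koebe} gives
\begin{equation}\label{eq:apriori}
 |F_k(\lambda)|\le\frac{4M|\lambda|^\ell}{(1-|\lambda|^\ell)^2}.
\end{equation}
Since $F_k=r_k/b$ at a zero of $a_+$, again $r_k\to0$. Fix $s\ge1$ and put $t_k=e^{-s/\ell}$. We claim that
\begin{equation}\label{eq:layer}
 \limsup_k\ \max_{\lambda\in\TT}c(\lambda)|r_kG_k(t_k\lambda)|\le1+Ce^{-s},
\end{equation}
with $C$ independent of $s$.

Pass to a subsequence that realizes the upper limit and whose maximizers $e^{\ii\omega_k}$ converge to $\lambda_*$. Put $U_*=U(\lambda_*)$. For $\xi$ with $x=\operatorname{Re}\xi>0$, define $f_k(\xi)=F_k(e^{\ii\omega_k-\xi/\ell})$. By~\eqref{eq:apriori}, a further subsequence converges locally uniformly to a function $f$ with
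\[
 |f(\xi)|\le4Me^{-x}/(1-e^{-x})^2 .
\]
For each $v\in U_*$, equation~\eqref{eq:chiF} exhibits $1+vf$ as a locally uniform limit of zero-free functions. It tends to one as $x\to\infty$, so it is zero-free by Hurwitz's theorem. Hence $f$ takes values in $\Omega_{U_*}$.

The half-plane is simply connected, so $f=\phi_{U_*}\circ\tilde f$ with $|\tilde f|<1$. Choose the lift that, for large $x$, is given by the local inverse of $\phi_{U_*}$ at zero. Then $\tilde f=O(e^{-x})$, so $e^\xi\tilde f$ is bounded. Its modulus is at most $e^{x_1}$ on each line $x=x_1>0$. The Phragm\'en--Lindel\"of principle, with $x_1\downarrow0$, gives $|\tilde f(\xi)|\le e^{-x}$. By~\eqref{eq:koebe} and Cauchy's estimates for $\phi_{U_*}$,
\[
 |f(s)|\le e^{-s}/c(\lambda_*)+Ce^{-2s}.
\]
Since $|r_kG_k(t_ke^{\ii\omega_k})|=e^s|f_k(s)|$, this proves~\eqref{eq:layer}.

Finally, $G_k(t_k\,\cdot)+\I[G_k-G_k(t_k\,\cdot)]$ is interpolating. By~\eqref{eq:apriori}, the functions $r_kG_k$ are uniformly bounded on compact subsets of $\D$. As $t_k\to1$, it follows from~\eqref{eq:hermite} that $r_k\I[G_k-G_k(t_k\,\cdot)]\to0$. Equations~\eqref{eq:Pik} and~\eqref{eq:layer} give $\limsup\Pi_k\le1+Ce^{-s}$. For large $s$, this contradicts $\Pi_k\ge1+\epsilon$.
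\end{proof}

To apply the test, fit each candidate delay, form the union of ellipses~\eqref{eq:V} at each frequency, and evaluate~\eqref{eq:N} with its capacity as the weight. By~\eqref{eq:M}, the conclusion is uniform over records with bounded condition number, a fit in $\Theta$, and a residual below a fixed fraction of $\gamma$. The proof does not use the ellipsoidal shape. It also covers consistent sets for amplitude bounds or sensor noise, without an outer enclosure, whenever they are compact and regular.

By comparison, the proof of~\cite[Thm.~3]{Dinh2026} yields matrix inequalities that are jointly affine in the model and its Lyapunov matrix. That LMI therefore stabilizes the convex hull of the union, as would an application of~\cite{RantzerMegretski1994} to a convex enclosure. Theorem~\ref{thm:unknown} identifies the asymptotic cost of this step: $\cp(V)$ is replaced by $\cp(\operatorname{conv}V)$.

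\section{Examples}
Both examples have one unstable pole $\mu>1$ and are evaluated analytically. Write
\[
 \langle f\rangle=\int_{-\pi}^{\pi}f(\omega)\,
 \frac{\mu^2-1}{|e^{\ii\omega}-\mu|^2}\,\frac{d\omega}{2\pi}
\]
for the Poisson mean. Then $\N_d(w)=\mu^\ell e^{\langle\log w\rangle}/|b(1/\mu)|$.

\subsection{The factors two and four are sharp}\label{sec:sharp}
With $\tau=|h^\T h|/\|h\|_2^2$, Theorem~\ref{thm:known} and~\eqref{eq:norm} give
\begin{equation}\label{eq:limit}
 \lim_{d\to\infty}\frac{\mathcal R_d}{\mathcal Q_d}
 =4\exp\Big(-\big\langle\log(1+\sqrt{1-\tau^2})\big\rangle\Big).
\end{equation}
Take $a=1-\mu\lambda$, $b=\beta\lambda$ with $\beta\ne0$, and $H=I$. For $n=1$,
\[
 \sqrt{1-\tau^2}=\frac{2|\beta\sin\omega|}{\beta^2+|1-\mu e^{\ii\omega}|^2}.
\]
For $\mu=2$ and $\beta=1$, this is at most $1/\sqrt5$, so the limit is at least $5-\sqrt5>2.76$. As $\beta\to0$, the limit tends to four.

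Now regard the same fit as a model of order $n$, with its other coefficients zero. Then $h^\T h=(1+b^2/a^2)\sum_{i=1}^n\lambda^{2i}$ and $\|h\|_2^2=n(1+|b/a|^2)$ on $\TT$. Thus $\tau\le1/(n|\sin\omega|)$. By bounded convergence,~\eqref{eq:limit} tends to two as $n\to\infty$.

\subsection{Two delays remain plausible}
Let $n=2$, $\Delta=1$, $a=(1-\mu\lambda)(1-0.8\lambda)$, and $b=\lambda^2$. This plant lies in both $\mathcal V_0$ and $\mathcal V_1$. Take a noiseless record with
\[
 \Phi\Phi^\T=\diag(R,R,1,R,1),\qquad R\ge1,
\]
which can be assembled from five separate experiments. The set $\Sigma(\gamma)$ is regular with $M=2\sqrt R$ for every $\gamma>0$. Let $\gamma_d$ be the supremum of budgets for which it is linearly stabilizable. Theorem~\ref{thm:unknown} and homogeneity give $\gamma_d\,\N_d(w_R)^2\to1$, where $w_R=\cp(V)$ is computed at $\gamma=1$.

As $R\to\infty$, these value sets converge uniformly to the cross $[-\lambda,\lambda]\cup[-\lambda^3,\lambda^3]$. For $\lambda=e^{\ii\omega}$, let $t$ be the fractional part of $2\omega/\pi$. The cross is the preimage under squaring of two unit segments from zero that meet at angle $2\pi t$. The map $\xi(1-1/\xi)^{2t}(1+1/\xi)^{2-2t}$ sends $|\xi|>1$ conformally onto the exterior of two segments at that angle, each of length $4t^t(1-t)^{1-t}$. Passing to the preimage takes the square root of capacity~\cite[Sec.~5.2]{Ransford1995}. By Lemma~\ref{lem:cont},
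\[
 w_R^2\to\tfrac14e^{\mathsf H(t)},\qquad
 \mathsf H(t)=-t\log t-(1-t)\log(1-t).
\]

The LMI of~\cite[Thm.~3]{Dinh2026} implies a quadratic certificate for the candidate $\mathcal V_0$ alone. Its budget is thus at most $\mathcal Q_d$, computed with $H=\diag(R,R,1,R)$. For this matrix, $\|h\|_2\to1$ uniformly. Therefore
\[
 \lim_{R\to\infty}\lim_{d\to\infty}\frac{\gamma_d}{\mathcal Q_d}
 =4e^{-\langle\mathsf H\rangle}>2 .
\]
Since $\int_0^1\mathsf H=1/2$, this tends to $4/\sqrt e\approx2.43$ as $\mu\to\infty$. For large $R$ and $d$, one controller covers both delays with more than twice the budget that a quadratic certificate allows for one. The convex hull of the cross is a rectangle, whose capacity is strictly larger for almost every $\omega$ by Schwarz's lemma. Thus even an exact design for the convex hull loses a fixed factor here.

\section{Conclusion}
For the unstable plants considered here, a long delay reduces robust stabilization with real coefficients to interpolation weighted by capacity. For one ellipsoid, this gives the margin of all linear history feedbacks with exponentially small relative error, and asymptotically two to four times the quadratic budget. For regular unions over unknown delays, it gives a test that is asymptotically necessary and sufficient. A closed formula at short delays, a convergence rate for unions, and unions with poles on the unit circle are not obtained.

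\end{document}
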